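# When Can Deep Unfolding RNNs Count?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deep unfolding recurrent neural networks (RNNs) are interpreted through the optimization problems from which they are derived. We ask whether such a network and its optimization problem can remember the same things. If a clip of $p$ frames is played in a loop, must the hidden state eventually repeat with period $p$, or can it count the loops? We answer this for $\ell_1$-$\ell_1$-RNN with the previous code as side information. For dictionaries within distortion $\delta$ of an isometry, the shortest countable loop has length $(4+o(1))\delta^{-4}$ as $\delta\to0$, both for one layer and for exact minimization. At every finite depth of at least two, it has length $(4+o(1))\delta^{-2}$. The exponents persist for overcomplete dictionaries under restricted isometry when the codes are sparse. For unrestricted dictionaries, we characterize the regular languages recognized by exact minimization with a linear classifier. In particular, it can count loops of three frames but never loops of two.

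## 1 INTRODUCTION

Deep unfolding turns the iterations of an optimization algorithm into the layers of a network [Gregor and LeCun, 2010]. Applied to sparse recovery with side information [Mota et al., 2017], it has produced $\ell_1$-$\ell_1$-RNN [Le et al., 2019] and reweighted-RNN [Luong et al., 2021]. Joukovsky et al. [2021] studied the generalization of these models and found that they also perform well on speech and language tasks. This raises the question of what their hidden states can retain about a long sequence.

Existing theory mainly addresses other matters, such as the sample complexity of unfolded networks [Joukovsky et al., 2021, Schnoor et al., 2021] and the tracking error of recursive sparse recovery [Vaswani and Zhan, 2016]. For other architectures, counting modulo two is a standard test of memory [Sarrof et al., 2024, Grazzi et al., 2025]. The closest result of this kind is the characterization by Šíma and Wiedermann [1998] of the languages accepted by symmetric threshold networks. Their networks are not restricted to convex energies.

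A second line of work comes from mechanics, where an $\ell_1$ penalty on increments models dry friction. For quadratic energies, the response to a periodic load approaches an orbit with the period of the load [Krejčí, 1996, Gudoshnikov and Makarenkov, 2021, Colombo et al., 2021]. Longer periods are known for interacting bistable elements [Keim and Paulsen, 2021]. One might therefore expect that a recursion solving a strongly convex $\ell_1$-$\ell_1$ problem at each step cannot count.

We show that it can, and determine when. Throughout, the side information is the previous code itself, that is, $\mathbf P=\mathbf I$. This is the initialization used by Joukovsky et al. [2021], and it isolates the memory created by the two penalties. We make three contributions:

- We find the shortest countable loop at every depth, including the leading constant. It is not monotone in the depth.
- We extend the exponents to overcomplete dictionaries with the restricted isometry property.
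- We characterize the regular languages recognized by exact $\ell_1$-$\ell_1$ minimization.

To our knowledge, these questions have not been studied for deep unfolding RNNs. Section 2 recalls the models, Section 3 states the results, and Section 4 builds the counting networks. The other proofs are in the supplementary material.

## 2 BACKGROUND TO THE MODELS

### 2.1 SEQUENTIAL $\ell_1$-$\ell_1$ MINIMIZATION

Let $B$ be the product of the sensing matrix and the dictionary, and fix $\lambda_1,\lambda_2>0$. The step size is absorbed into $B$, the inputs and the penalties. Given $h_0$ and measurements $x_t$, the codes are

$$h_t\in\arg\min_h\Big\{\tfrac12\|x_t-Bh\|_2^2+\lambda_1\|h\|_1+\lambda_2\|h-h_{t-1}\|_1\Big\}.\tag{1}$$

Let $S$ denote soft thresholding at $\lambda_1$. The proximal operator of the two penalties acts coordinatewise as the median

$$\Phi(u;\hbar)=\operatorname{med}\{S(u-\lambda_2),\ \hbar,\ S(u+\lambda_2)\}.\tag{2}$$

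We call the side information $\hbar$ the *anchor*.

### 2.2 $\ell_1$-$\ell_1$-RNN

Put $W=I-B^{\mathrm T}B$. The network of depth $d$ computes

$$h_t^{(0)}=h_{t-1},\qquad h_t^{(l)}=\Phi\big(Wh_t^{(l-1)}+B^{\mathrm T}x_t;\,h_{t-1}\big),\qquad h_t=h_t^{(d)}.\tag{3}$$

We refer to (1) as depth $d=\infty$. It is equivalent to the fixed-point equation $h_t=\Phi(Wh_t+B^{\mathrm T}x_t;h_{t-1})$.

The condition $\|W\|_2\le\delta<1$ says that the spectrum of $B^{\mathrm T}B$ lies in $[1-\delta,1+\delta]$. In that case (1) has a unique solution, and the layers of (3) converge to it at rate $\delta$.

## 3 COUNTING THRESHOLDS FOR DEEP UNFOLDING RNNs

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $\|W\|_{1,\infty}$ for the largest $\ell_1$-norm of a row. Set

$$\nu=\begin{cases}4,& d=1\text{ or }d=\infty,\\ 2,&2\le d<\infty.\end{cases}$$

**Definition 3.1** (Entrainment and counting). *An orbit driven by a $p$-periodic input is* entrained *if it converges exponentially fast to a $p$-periodic sequence. A model* counts loops of length $p$ *if some $p$-periodic input and some $h_0$ give $h_{2p}=h_0\ne h_p$.*

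If a model counts, a linear classifier reads the parity of $k$ from $h_{kp}$ with a fixed margin. On an entrained orbit, no continuous classifier can do so.

### 3.1 DERIVED THRESHOLDS

**Theorem 3.2** (Shortest countable loop). *For every $\varepsilon\in(0,1)$ there is $\delta_0>0$ such that the following hold for all $0<\delta<\delta_0$, all $d\in\{1,2,\dots,\infty\}$ and all $\lambda_1,\lambda_2>0$.*

*(i) If $p\le(4-\varepsilon)\delta^{-\nu}$ and $\|W\|_2\le\delta$, then every orbit driven by a $p$-periodic input is entrained, whatever the width.*

*(ii) If $p\ge(4+\varepsilon)\delta^{-\nu}$, then some model with $\|W\|_2\le\delta$ counts loops of length $p$. Moreover, all nonnegative initial states sufficiently close to its $h_0$ lead to exactly the same $h_p$.*

Part (i) is proved in Supplement A and part (ii) in Section 4. For loop lengths between the two thresholds, a two-layer network can count, although no equally well-conditioned instance of (1) can. This is consistent with the convergence of (3) to (1), because the counting models and their signal amplitudes depend on $d$.

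The thresholds have a simple interpretation. During a loop, different units can sample $p$ different views of the state, which yields a gain of order $\delta\sqrt p$. The views are made by switching coordinates off, and the inability to flip signs costs a factor $\frac12$. An inner layer can switch a coordinate off for free, since the last layer can restore it from the anchor. When $d=1$ or $d=\infty$, the state must first be copied, which costs another factor $\delta$.

An overcomplete dictionary has $\|W\|_2\ge1$, but restricted isometry is enough to retain the exponents.

**Proposition 3.3** (Overcomplete dictionaries). *Suppose that every principal submatrix of $W$ of order at most $6s$ has spectral norm at most $\delta$, where $\delta$ is below an absolute constant. If the input has period $p\le\delta^{-\nu}/400$, then every orbit whose codes are $s$-sparse in all layers is entrained.*

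These exponents are sharp. It suffices to take the direct sum of a model from Theorem 3.2(ii) and a wide restricted isometry matrix that receives zero input.

The generalization bound of Joukovsky et al. [2021, Corollary 3.3.1] contains, for $\mathbf P=\mathbf I$, the factor $\|W\|_{1,\infty}^{dT}$, where $T$ is the sequence length. Making this factor decay rules out counting altogether.

**Proposition 3.4** (Row-norm constraint). *If $\|W\|_{1,\infty}<1$, every orbit driven by a periodic input is entrained, at every depth.*

This contrast between the two norms recalls the theory of asynchronous iterations [Chazan and Miranker, 1969].

### 3.2 EXTENSION TO CLASSIFICATION

We now drop all conditioning assumptions and consider exact minimization. Each letter $a$ of a finite alphabet $\Sigma$ is embedded as a vector $x_a$. We require that (1) have a unique solution for every letter and every anchor. The model *recognizes* a language $\mathcal L$ if, for a fixed $h_0$, some affine function of the final code is at least $1$ on $\mathcal L$ and at most $-1$ on all other words.

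**Theorem 3.5** (Languages of $\ell_1$-$\ell_1$ minimization). *Fix $\lambda_1,\lambda_2>0$. A regular language $\mathcal L$ is recognized by some instance of (1) if and only if, for all words $u,v$ and letters $a,b$:*

*(a) $uav\in\mathcal L$ exactly when $uaav\in\mathcal L$;*

*(b) the membership of $u(ab)^kv$ in $\mathcal L$ is eventually constant in $k$.*

*If the minimal automaton has state set $Q$, then $|Q|(|\Sigma|+1)^2$ units suffice.*

The proof is in Supplement B. Thus $((a^+b^+c^+)^2)^*$ is recognizable, whereas $((a^+b^+)^2)^*$ is not. Condition (b) is the Hopfield condition of Šíma and Wiedermann [1998], and its necessity follows from an energy argument in the manner of Goles and Olivos [1980]. The new point is that, apart from condition (a), strong convexity imposes no further restriction.

## 4 EXPLICIT COUNTING NETWORKS

This section proves Theorem 3.2(ii).

### 4.1 SETUP

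**Gates.** Let $\hbar\ge0$ and $\hbar,|v|\le\min(\lambda_1,\lambda_2)$. Then (2) gives

$$\Phi(v+\lambda_1+\lambda_2;\hbar)=\max(\hbar,v),\qquad \Phi(v+\lambda_1-\lambda_2;\hbar)=\min(\hbar,v_+).$$

Call these modes *rise* and *fall*. At each time step, we assign each unit $j$ a mode and a bias $\beta_j$, both common to all layers. Its argument is $v=(Wh_t^{(l-1)})_j+\beta_j$, with $h_t$ in place of $h_t^{(l-1)}$ when $d=\infty$.

Both gates are positively homogeneous. Hence finitely many finite runs with common modes and biases become runs of (1) or (3) after multiplication by a small $\alpha>0$. Indeed, take $B=(I-W)^{1/2}$ and solve $(B^{\mathrm T}x_t)_j=\alpha\beta_j+\lambda_1\pm\lambda_2$ for $x_t$.

With a sufficiently negative bias, a rising unit *holds* its anchor and a falling unit is *cleared* to zero. Within each step, these biases are chosen last.

**Memory.** Let $H$ be a Hadamard matrix of order $r$. Define an operator on $r\times r$ arrays by

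$$O(X)=HX^{\mathrm T}H/r,\qquad O_{(j,i),(l,k)}=H_{jk}H_{li}/r.$$

It is symmetric and orthogonal, and it fixes $H\operatorname{diag}(\sigma)$ for every $\sigma\in\mathbb R^r$.

We use an $r\times r$ array of memory units, together with auxiliary units that are initially zero. Consider two runs, labelled $\pm$, whose memory entries start at $1\pm H_{ji}$. We construct one schedule that takes these entries to $1\mp H_{ji}$ and returns the auxiliary units to zero. Repeating the schedule then counts loops. The *signal* of a quantity is half the difference between its values in the two runs.

The schedule has $r$ rounds of $r+3$ steps, and round $i$ flips column $i$. Unless stated otherwise, memory units hold and auxiliary units are cleared. Step 1 clears column $i$, and step 2 raises it to $2$. Its entries are then written one at a time.

**Writing.** Entry $(j,i)$ must become $1\pm\tau$, where $\tau=-H_{ji}$. Suppose that its argument in the last layer has signal $\eta$ with $\tau\eta>1$. Choose its bias so that $v=1\pm\eta$, and let it fall. The output is $\min(2,(1\pm\eta)_+)=1\pm\tau$, as required.

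**Masks.** Let $F$ be the memory signal in round $i$, with column $i$ replaced by zero. Then $F=H\operatorname{diag}(\sigma)$ with $\sigma_i=0$ and $\sigma_k=\pm1$ otherwise, so $O(F)=F$. Define

$$I_j=\{(l,k):k\ne i,\ \tau O_{(j,i),(l,k)}F_{lk}>0\}.$$

Distinct columns of $H$ are orthogonal, so $I_j$ contains exactly half of each column $k\neq i$. Therefore

$$\tau\sum_{(l,k)\in I_j}O_{(j,i),(l,k)}F_{lk}=\frac{r-1}{2}.\tag{4}$$

### 4.2 ONE LAYER AND EXACT MINIMIZATION

Add an auxiliary $r\times r$ array $Y$ to the memory $X$, and set $W(X,Y)=\delta\,(O(Y),O(X))$. This operator is symmetric and has norm $\delta$. In step 2, the array $Y$ is zero both before and after the update, so rising with bias $2$ sets column $i$ to $2$.

In step $2+j$, let the units of $Y$ indexed by $I_j$ rise, with biases so large that their arguments exceed their anchors in both runs. Their signal is $\delta\,O(F+E)$ restricted to $I_j$. Here $E$ is the signal of column $i$, so $\|E\|_F\le\sqrt r$.

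Write entry $(j,i)$ in this step if $d=\infty$, and in the next step if $d=1$. The rows of $O$ are unit vectors, so (4) and the Cauchy–Schwarz inequality give

$$\tau\eta\ge\delta^2\Big(\frac{r-1}2-\sqrt r\Big).\tag{5}$$

For $d=\infty$, we prescribe the new $X$ first, then determine $Y$, and then choose the bias of the written unit. If the right side of (5) exceeds $1$, all fixed-point equations hold. The prescribed state is then the unique solution of (1).

### 4.3 FINITE DEPTH AT LEAST TWO

Let $O'$ be obtained from $O$ by deleting the entries that join units of the same column. These entries form the orthogonal projection $\Pi$ onto $\{H\operatorname{diag}(\sigma):\sigma\in\mathbb R^r\}$. Hence $O'=O(I-\Pi)$ has norm at most $1$.

Couple the memory units by $(\delta-2\delta^2)O'$. Attach to each of them a private path of auxiliary units $c_1,\dots,c_{d-1}$, with $c_{d-1}$ adjacent to the memory unit and all edge weights equal to $\delta^2$. The resulting $W$ is symmetric, and $\|W\|_2\le\delta$.

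The path lets us *hide* a memory unit, meaning that it outputs $0$ in layers $1,\dots,d-1$ and its anchor in layer $d$. To do so, let the unit fall with bias $-R$, let $c_2,\dots,c_{d-1}$ rise with bias $-R$, and let $c_1$ rise with bias $C$. Choose $R$ larger than every $|(Wh)_j|$ possible when the memory lies in $[0,2+2r]$ and the path units lie between zero and their anchors.

By induction on $l$, unit $c_k$ stays at its anchor in layers $l<k$. The memory unit is therefore zero through layer $d-1$. All states are nonnegative, so

$$c_1^{(1)}\ge C,\qquad c_k^{(k)}\ge\delta^2c_{k-1}^{(k-1)}-R.$$

For large $C$, the argument of the memory unit in layer $d$ exceeds $3$, which restores its anchor.

In step 2, hide all memory units outside column $i$, and let column $i$ rise with bias $2$. It ends at $2$. In step $2+j$, hide the memory units that lie outside both column $i$ and $I_j$, and write entry $(j,i)$.

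The paths attached to column $i$ are zero throughout the round, and the rows of $O'$ have $\ell_1$-norm at most $r$. Hence the memory stays in $[0,2+2r]$ in all layers, as assumed. By (4), the written unit receives in layer $d$ a signal with

$$\tau\eta=(\delta-2\delta^2)\frac{r-1}{2}.\tag{6}$$

### 4.4 LOOP LENGTH

Hadamard matrices exist in all orders $2^a12^b$. Since $\log12/\log2$ is irrational, the ratios of consecutive such orders tend to $1$. We can therefore make the right side of (5) or (6) exceed $1$ with $r=(2+o(1))\delta^{-\nu/2}$. The schedule has length $r(r+3)=(4+o(1))\delta^{-\nu}$, and holding steps extend it to any larger length.

Finally, all inequalities used to hold, clear, hide and write can be taken strict. They therefore persist for nearby nonnegative initial states. Each column is still raised to exactly $2$, each written value is still exactly $0$ or $2$, and the auxiliary units end at zero. This proves Theorem 3.2(ii). ∎

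## 5 CONCLUSIONS

The two penalties of $\ell_1$-$\ell_1$-RNN suffice for counting, even with a nearly orthonormal dictionary and no learned transition matrix. The shortest countable loop is asymptotically $4\delta^{-4}$ for one layer and for exact minimization, and $4\delta^{-2}$ at all depths in between. An unfolded network can thus have long-term behavior that its optimization problem cannot have under the same conditioning. These are worst-case statements about representable behavior. Whether training finds such solutions remains open.

## SUPPLEMENTARY MATERIAL

## A PROOFS OF ENTRAINMENT

Fix a $p$-periodic input, and write $h_t=\Phi(u_t;h_{t-1})$ for the last layer or the fixed-point equation. Define

$$\Delta_t=h_{t+p}-h_t\quad(t\ge0),\qquad \eta_t=u_{t+p}-u_t\quad(t\ge1),\qquad \eta_0=\Delta_0.$$

For $t\ge1$, also put $\Delta_t^{(l)}=h_{t+p}^{(l)}-h_t^{(l)}$. Extend all sequences by zero to earlier times. Let $\Gamma_t=\Delta_t^{(d-1)}$ for finite $d$, and $\Gamma_t=\Delta_t$ for $d=\infty$. Then $\eta_t=W\Gamma_t$ for all $t\neq0$.

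For a sequence $v$, define coordinatewise

$$(\nabla_kv)_t=v_t-v_{t-k},\qquad (M_\ell v)_t=\max_{0\le i<\ell}|v_{t-i}|.$$

Fix a horizon $T$ and put

$$N(v)=\Big(\sum_{t\le T}\|v_t\|^2\Big)^{1/2},\qquad [v]=\sup_{k\ge1}\frac{N(\nabla_kv)}{\sqrt k}\le2N(v).$$

Delaying a sequence increases neither seminorm. We write $a\preceq b$ for $a\le b+C\|\Delta_0\|$, where $C$ depends only on $p$ and $\delta$. This absorbs the discrepancy between $\eta$ and $W\Gamma$ at $t=0$.

### A.1 THREE LEMMAS

**Lemma A.1.** *Coordinatewise, $\Delta_t\in\operatorname{conv}\{\Delta_{t-1},0,\eta_t\}$ and $|\Delta_t|\le(M_p\eta)_t$. Also, $\Delta_t^{(l)}\in\operatorname{conv}\{\Delta_{t-1},0,W\Delta_t^{(l-1)}\}$.*

*Proof.* An increment of $S$ lies between zero and the increment of its argument. If three numbers change by amounts in an interval, their median changes by an amount in that interval. This proves both inclusions, and the first one implies the inequality for $t<p$.

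Let $t\ge p$, and consider a coordinate with $\Delta_t>0$. It increases at some time $s+p$ with $t-p<s\le t$. By (2), $h_{s+p}=S(u_{s+p}-\lambda_2)$, whereas $h_s\ge S(u_s-\lambda_2)$. Thus $\Delta_s\le|\eta_s|$. Applying the first inclusion at times $s+1,\dots,t$ gives $\Delta_t\le(M_p\eta)_t$. The case $\Delta_t<0$ is symmetric. ∎

The next lemma is the dyadic argument of Rademacher and Menshov.

**Lemma A.2.** *We have $N(M_\ell v)\le\sqrt\ell\,N(v)$ and*

$$N(M_\ell v)\le N(v)+\sum_{k<\ell}\sqrt{\ell/k}\;N(\nabla_kv),$$

*where $k$ ranges over $1,2,4,\dots$.*

*Proof.* For the first bound, dominate the maximum by the square root of the sum of squares. For $0\le i<\ell$, the binary expansion of $i$ writes $v_t-v_{t-i}$ as a sum with at most one term $(\nabla_kv)_{t-2km}$ for each $k$, where $m\ge0$ and $(2m+1)k<\ell$. There are at most $\ell/k$ such values of $m$. Dominate the maximum over $m$ in the same way, and apply the triangle inequality. ∎

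The third lemma splits $\Delta$ into a part bounded by the current drive and a part that varies slowly.

**Lemma A.3.** *There is a sequence $y$ with $|y_t|\le|\Delta_t|$ and $\Delta_t-y_t\in\operatorname{conv}\{0,\eta_t\}$ coordinatewise, such that $[y]^2\le8N(\eta)[\eta]$. Consequently, $[\Delta]\le6N(\eta)$.*

*Proof.* Work in one coordinate. Put $\psi(z)=z|z|$ and $g(a,e)=a-\operatorname{med}\{0,a,e\}$, and define

$$A_t=\psi(\Delta_t),\qquad E_t=\psi(\eta_t),\qquad Y_t=g(A_t,E_t),\qquad y_t=\psi^{-1}(Y_t).$$

If $\Delta_t$ lies between $0$ and $\eta_t$, then $y_t=0$. If $\Delta_t\eta_t\le0$, then $y_t=\Delta_t$. Otherwise, $y_t=\operatorname{sign}(\Delta_t)\sqrt{\Delta_t^2-\eta_t^2}$. The two pointwise claims hold in each case.

Since $\psi$ is increasing, Lemma A.1 gives $A_t\in\operatorname{conv}\{A_{t-1},0,E_t\}$. The function $g(\cdot,E_t)$ is nondecreasing and vanishes at $0$ and $E_t$. Hence $Y_t$ lies between $0$ and $\tilde Y_t=g(A_{t-1},E_t)$. Moreover, $|\tilde Y_t-Y_{t-1}|\le|E_t-E_{t-1}|$. It follows that

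$$|Y_t-Y_{t-1}|\le|Y_{t-1}|-|Y_t|+2|E_t-E_{t-1}|.$$

Summing over $t\le T$ gives $\sum|\nabla_1Y|\le2\sum|\nabla_1E|$. Now use the elementary inequalities

$$\tfrac12(z-z')^2\le|\psi(z)-\psi(z')|\le(|z|+|z'|)\,|z-z'|.$$

Summing over the coordinates as well and applying Cauchy–Schwarz, we obtain

$$N(\nabla_ky)^2\le2k\sum|\nabla_1Y|\le4k\sum|\nabla_1E|\le8k\,N(\eta)N(\nabla_1\eta).$$

This is the bound on $[y]$. It implies $[y]\le4N(\eta)$, and we also have $[\Delta-y]\le2N(\eta)$. ∎

### A.2 PROOF OF THEOREM 3.2(i)

Assume $\delta\le\frac12$, and write $N=N(\Delta)$ and $L=\lceil\log_2p\rceil$. For any splitting $\Gamma=\Gamma'+\Gamma''$, Lemmas A.1 and A.2 give

$$N\le N(M_p\eta)\preceq\delta\Big(N(\Gamma')+L\sqrt p\,[\Gamma']+\sqrt p\,N(\Gamma'')\Big).\tag{7}$$

**Case $2\le d<\infty$.** By Lemma A.1, $\|\Delta_t^{(l)}\|\le\|\Delta_{t-1}\|+\delta\|\Delta_t^{(l-1)}\|$. Thus $\|\Delta_t^{(l)}\|\le2\|\Delta_{t-1}\|$ for all $l$. Hence $N(\eta)\preceq2\delta N$, and Lemma A.3 gives $[\Delta]\preceq12\delta N$.

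Take $\Gamma'_t=\frac12\Delta_{t-1}$. Lemma A.1 gives $|\Gamma''_t|\le\frac12|\Delta_{t-1}|+|W\Delta_t^{(d-2)}|$, so $N(\Gamma'')\le(\frac12+2\delta)N$. By (7), $N\preceq\theta N$ with

$$\theta=\tfrac\delta2+\delta\sqrt p\,\big(\tfrac12+2\delta+6\delta L\big).$$

**Case $d\in\{1,\infty\}$.** Here $\Gamma$ equals $\Delta$, possibly delayed by one step. Using Lemma A.3, we obtain in turn

$$N(\eta)\preceq\delta N,\qquad[\Delta]\preceq6\delta N,\qquad[\eta]\preceq6\delta^2N,\qquad[y]\preceq7\delta^{3/2}N.$$

Take $\Gamma'=y+\frac12\eta$ and $\Gamma''=\Delta-y-\frac12\eta$, both delayed if $d=1$. Since $\Delta-y$ lies between $0$ and $\eta$, we have $N(\Gamma'')\le\frac12N(\eta)\preceq\frac12\delta N$. Also, $N(\Gamma')\preceq2N$ and $[\Gamma']\preceq10\delta^{3/2}N$. By (7), $N\preceq\theta N$ with

$$\theta=2\delta+\delta^2\sqrt p\,\big(\tfrac12+10\sqrt\delta\,L\big).$$

**Conclusion.** If $p\le(4-\varepsilon)\delta^{-\nu}$, then $L=O(\log(1/\delta))$. In both cases, $\theta\le\sqrt{1-\varepsilon/4}+o(1)<1$ as $\delta\to0$, uniformly in $d$ and the width. Letting $T\to\infty$ gives $\sum_{t\ge0}\|\Delta_t\|^2\le C\|\Delta_0\|^2$.

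As in Datko [1970], we restart this estimate at each time $t$. The tails $R_t=\sum_{s\ge t}\|\Delta_s\|^2$ satisfy $R_t\le C(R_t-R_{t+1})$, so they decay geometrically. Therefore each sequence $(h_{t+kp})_k$ converges exponentially fast. ∎

### A.3 PROOF OF PROPOSITION 3.3

Let $\|v\|_*$ be the Euclidean norm of the $2s$ entries of $v$ of largest magnitude, and define $N_*$ accordingly. Then $\|Wv\|_*\le\delta\|v\|$ for $4s$-sparse $v$. Lemma A.2 holds for $N_*$ with the same proof. Put $G_\ell=N_*(M_\ell\eta)$. Since $\Delta_t$ is $2s$-sparse, Lemma A.1 gives $N\le G_p$.

For $2\le d<\infty$, we again have $\|\Delta_t^{(l)}\|\le2\|\Delta_{t-1}\|$. Hence $N\preceq2\delta\sqrt p\,N\le N/10$.

For $d\in\{1,\infty\}$, iterate the first inclusion of Lemma A.1. In each coordinate, either $|\Delta_t|\le(M_k\eta)_t$ or $\Delta_t$ lies between $0$ and $\Delta_{t-k}$. In both cases,

$$(\Delta_t-\Delta_{t-k})^2\le2(\Delta_{t-k}^2-\Delta_t^2)+4(M_k\eta)_t^2\,\mathbf 1\{\Delta_t\ne0\}.$$

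Summation gives $N(\nabla_k\Delta)\le2G_k$. Let $Z=\sum_{k<p}G_k/\sqrt k$, summed over powers of two. Lemma A.2 gives

$$G_\ell\preceq\delta N+2\delta\sqrt\ell\,Z\qquad(\ell\le p).$$

Dividing by $\sqrt\ell$ and summing over powers of two yields $Z\preceq4\delta N+2\delta LZ$. For small $\delta$ we have $4\delta L\le1$, so $Z\preceq8\delta N$. Thus

$$N\preceq(\delta+16\delta^2\sqrt p)N\le(\delta+0.8)N.$$

Both cases conclude as in Section A.2. ∎

### A.4 PROOF OF PROPOSITION 3.4

The inclusions of Lemma A.1 show that $\|\Delta_t\|_\infty$ and $\|\Gamma_t\|_\infty$ are at most $\|\Delta_{t-1}\|_\infty$ for $t\ge1$. The inequality in that lemma then gives $\|\Delta_t\|_\infty\le\|W\|_{1,\infty}\|\Delta_{t-p}\|_\infty$ for $t\ge p$. ∎

## B PROOF OF THEOREM 3.5

### B.1 NECESSITY

Put $f_a(h)=\frac12\|x_a-Bh\|^2+\lambda_1\|h\|_1$. If the letter $a$ sends $h'$ to $h$, then for every $g$,

$$f_a(g)+\lambda_2\|g-h\|_1\ge f_a(g)+\lambda_2\|g-h'\|_1-\lambda_2\|h-h'\|_1\ge f_a(h).$$

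A repeated letter therefore leaves the code unchanged. This proves (a).

Now let the letters $a_t$ alternate, and define

$$\mathcal E_t=f_{a_t}(h_t)+f_{a_{t-1}}(h_{t-1})+\lambda_2\|h_t-h_{t-1}\|_1.$$

Since $h_{t-1}$ competes in the minimization that defines $h_{t+1}$, we have $0\le\mathcal E_{t+1}\le\mathcal E_t$. The orbit is bounded because $\lambda_1>0$.

Let $(g,g',g'')$ be a limit of $(h_{t-1},h_t,h_{t+1})$ along times of fixed parity. Then $g''$ is the minimizer for the anchor $g'$. Since $\mathcal E_t-\mathcal E_{t+1}\to0$, the point $g$ attains the same value, so $g=g''$. Hence $h_{t+2}-h_t\to0$.

Uniqueness and local boundedness of the minimizer make each update map continuous, and thus uniformly continuous on compact sets. The classifier scores of $u(ab)^kv$ and $u(ab)^{k+1}v$ therefore differ by $o(1)$. The margin implies (b).

### B.2 SUFFICIENCY

**Graph.** Write $qa$ for the transitions of the minimal automaton. Condition (a) gives $qaa=qa$. By (b), states on a common cycle of the map $q\mapsto qab$ accept the same suffixes, so every such cycle is a fixed point. Adjoin a letter $*$ that acts as the identity and is never input. Both properties persist.

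Let $V_a=Q\times\{a\}$. For each vertex $v=(q,a)$ and each letter $b\ne a$, draw an edge from $v$ to $vb=(qb,b)$. Let $E$ be the set of edges. In the subgraph $G_{ab}$ on $V_a\cup V_b$, every vertex has one outgoing edge and every cycle has length two. For an edge $e$ of $G_{ab}$, let $k(e)$ be the number of steps from its tail to the cycle that it reaches. Set

$$\epsilon=\frac{\min\{1,\lambda_1/(4\lambda_2)\}}{4|E|},\qquad w_e=\epsilon^{1+k(e)},\qquad K=2\lambda_1+\frac{2\lambda_2}{w_{\min}},\qquad\rho=\frac{\lambda_2w_{\min}}{K+\lambda_1}.$$

Let $\Lambda_{ev}$ equal $2w_e$ if $v$ is the tail of $e$, $w_e$ if $v$ is its head, and $0$ otherwise.

**Model.** The code $h=(z,y)$ has one unit per vertex and one per edge, so its size is $|Q|(|\Sigma|+1)^2$. For the letter $b$, use the smooth term

$$\tfrac12\Big(\sum_vz_v\Big)^2+\tfrac12\|y-\Lambda z\|^2+\tfrac\rho2\|z\|^2-\sum_v(K+\xi_v)z_v-\sum_e\xi_ey_e.$$

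Here $\xi=\lambda_1+\lambda_2$ on vertices in $V_b$ and on edges meeting $V_b$, and $\xi=-\lambda_2$ elsewhere. The quadratic part is positive definite and independent of $b$. Up to a constant, the expression is therefore $\frac12\|x_b-Bh\|^2$ for one invertible $B$.

**Invariant.** Say that $(z,y)$ *represents* $v\in V_a$ if:

1. $z$ is supported on $v$, and $|z_v-K|\le\lambda_1/2$;
2. $y\ge\Lambda z$;
3. every edge with $y_e>0$ belongs to some $G_{ac}$, and the path in $G_{ac}$ starting at its tail visits $v$.

Start with $z$ equal to $K$ at $(q_0,*)$ and zero elsewhere, where $q_0$ is the initial state, and with $y=\Lambda z$. Repeated letters change neither the code nor the automaton state. It remains to show that if $(z',y')$ represents $v\in V_a$ and $b\ne a$, then the next code represents $v'=vb$. A scaled sum of the units $z_u$, signed according to acceptance, then recognizes $\mathcal L$.

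**Candidate minimizer.** For $|\zeta-K|\le\lambda_1/2$, let $z$ equal $\zeta$ at $v'$ and zero elsewhere. Put

$$y_e=\begin{cases}\operatorname{med}\{(\Lambda z)_e,\ y'_e,\ (\Lambda z)_e+2\lambda_2\},&e\text{ meets }V_b,\\0,&\text{otherwise}.\end{cases}$$

Define $\mu=y-\Lambda z$ and $\pi=\Lambda^{\mathrm T}\mu$. Then $0\le\mu_e\le2\lambda_2$, and $\mu_e>0$ implies $y'_e>0$. Also, $0\le\pi_u\le4\lambda_2\epsilon|E|\le\lambda_1/4$ for every vertex $u$. Since $\rho\zeta\le\lambda_2w_{\min}\le\lambda_1/16$, the intermediate value theorem gives an admissible $\zeta$ with

$$(1+\rho)\zeta=K+\pi_{v'}.\tag{8}$$

**Optimality.** We check that the negative gradient of the smooth term is a subgradient of the penalties.

At an edge, the negative gradient is $\xi_e-\mu_e$. For an edge meeting $V_b$, this equals $\lambda_1+\lambda_2$ if the unit rises and $\lambda_1-\lambda_2$ if it falls, in which case the unit remains positive. It lies between these values if the unit stays. For other edges it equals $-\lambda_2$. This is admissible, because $[-\lambda_1-\lambda_2,\lambda_1-\lambda_2]$ consists of subgradients at zero for every nonnegative anchor.

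At $v'$, the negative gradient is $\lambda_1+\lambda_2$ by (8), as required. At any other vertex $u$, it is $\xi_u+(K-\zeta+\pi_u)$, and the term in parentheses has magnitude at most $\lambda_1$. This settles $u\notin V_b$. For $u\in V_b\setminus\{v'\}$, the unit and its anchor are both zero, so we need that term to be nonpositive. By (8), this means

$$\pi_u+\rho\zeta\le\pi_{v'}.\tag{9}$$

Let $e^*$ be the edge from $v$ to $v'$. The choice of $K$ gives

$$y'_{e^*}\ge2w_{e^*}(K-\lambda_1/2)\ge w_{e^*}\zeta+2\lambda_2.$$

Thus $\mu_{e^*}=2\lambda_2$ and $\pi_{v'}\ge2\lambda_2w_{e^*}$.

Now let $e$ be incident to $u$ with $\mu_e>0$. By property 3, it belongs to $G_{ab}$ and its tail leads to $v$. Its endpoint in $V_b$ is $u\ne v'$, so its tail is neither $v$ nor $v'$. The tail cannot lie on a cycle, since that cycle would be $\{v,v'\}$. Therefore $k(e)>k(e^*)$, and

$$\pi_u\le4\lambda_2|E|\,\epsilon\,w_{e^*}\le\lambda_2w_{e^*}.$$

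Together with $\rho\zeta\le\lambda_2w_{e^*}$, this proves (9). The candidate is thus the unique minimizer.

It satisfies properties 1 and 2 by construction. An edge with $y_e>0$ is either incident to $v'$, or meets $V_b$ and has $y'_e>0$. In the second case, it lies in $G_{ab}$, and its path visits $v$ and then $v'$. Property 3 holds in both cases, which completes the proof. ∎
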